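# Normal coupling and the exact rate of convergence for multivariate sampling statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear multivariate statistic of a random permutation is coupled with a normal vector. The two differ by at most a multiple of the Lyapunov ratio of the linear part, except on an event whose probability is controlled by that ratio and by first moments of the remainder and its differences. This gives a Berry–Esseen bound without logarithms for every bounded Borel function. It repairs and extends a theorem of Bolthausen and Götze, which is false as stated, and determines the exact order of the error in their parameters.

## 1. Introduction

Let $n\le N$, and let $\pi$ be a uniform random permutation of $A_N=\{1,\dots,N\}$. A *sampling statistic* is a function of $(\pi(1),\dots,\pi(n))$. We compare a sampling statistic $T$ in $\mathbb R^k$ with a linear one,

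$$T^0=\sum_{i=1}^n a(i,\pi(i)),\qquad \sum_{j=1}^N a(i,j)=0\quad (i\le n),$$

whose covariance is always assumed to be the identity matrix $\mathrm{Id}$.

Let $\tau_j$ exchange $j$ with a uniform element of $A_N$, independently of $\pi$. For a statistic $Y$ write $D_jY=Y(\pi\circ\tau_j)-Y(\pi)$. Put

$$R\triangleq T-T^0,\qquad \beta\triangleq\frac1N\sum_{i,j}|a(i,j)|^3,\qquad \delta\triangleq\frac1n\sum_{j=1}^nE|D_jR|,$$

$$\Lambda(Y)\triangleq E|Y|+\sum_{j=1}^nE\big[(|D_jT^0|\wedge\beta)\,|D_jY|\big].$$

In particular $\Lambda(R)\le E|R|+n\beta\delta$.

Denote by $\Phi$ the standard normal law on $\mathbb R^k$. For a bounded Borel function $f$, let $\|f\|$ be its supremum norm, and let $f_t^+(x)$ and $f_t^-(x)$ be its supremum and infimum over the closed ball of radius $t$ about $x$. Set $\omega(f,t)\triangleq\Phi(f_t^+-f_t^-)$. A class $\mathscr A$ of such functions satisfies *condition* (a) if it is stable under $f\mapsto f_t^\pm$ and under affine substitutions, and if $\omega(f,t)\le\gamma t$ for all $f\in\mathscr A$ and $t>0$. The indicators of convex Borel sets form such a class, with $\gamma\le2\sqrt k$.

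For $ET=0$ and $f\in\mathscr A$, Theorem 1 of Bolthausen and Götze (1993) asserts that $|Ef(T)-\Phi(f)|$ is at most

$$c_k\|f\|\Big[(1+\gamma)(\beta+\sqrt\delta)+E|R|+1_{\{k\ge2\}}(\delta\log n)^{2/3}\Big].\tag{1.1}$$

Chen and Shao (2007, Example 4.1) disproved the version for independent observations, which is a limiting case. Our main result supplies a valid bound, of a stronger kind.

**THEOREM 1.** *There is a constant $c_k$, depending only on $k$, such that $T$ and a vector $Z$ with law $\Phi$ can be realized on one probability space with*

$$P(|T-Z|>c_k\beta)\le c_k\big(\beta+\Lambda(R)\big).\tag{1.2}$$

*Hence the Prokhorov distance between the law of $T$ and $\Phi$ is at most $c_k(\beta+\Lambda(R))$, and every bounded Borel function $f$ satisfies*

$$|Ef(T)-\Phi(f)|\le\omega(f,c_k\beta)+2c_k\|f\|\big(\beta+E|R|+n\beta\delta\big).\tag{1.3}$$

**REMARK.** Inequality (1.3) requires neither condition (a) nor $ET=0$, and it has no logarithmic term in any dimension. Under (a), the factor $\gamma$ multiplies only $\beta$. If $\delta\le(n\beta)^{-2}$, then $n\beta\delta\le\sqrt\delta$, so all the terms of (1.3) are dominated by terms of (1.1). In particular, the usual estimates $\beta=O(n^{-1/2})$, $E|R|=O(n^{-1/2})$ and $\delta=O(n^{-1})$ do give the rate $n^{-1/2}$, and they give it in the Prokhorov metric.

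The bound is also sharp. We show in Section 5 that, over the natural range of the parameters, the largest error compatible with $\beta\le A$, $E|R|\le B$ and $\delta\le C$ has the order

$$A+\min\{\sqrt B,\ B+nAC\}.$$

Under condition (a), the differences of $R$ may be replaced by those of any majorant.

**THEOREM 2.** *Let $\mathscr A$ satisfy* (a), *and let $\Delta$ be a real sampling statistic with $\Delta\ge|R|$. Then for $f\in\mathscr A$,*

$$|Ef(T)-\Phi(f)|\le c_k(\|f\|+\gamma)\big(\beta+\Lambda(\Delta)\big).$$

Some special cases indicate how these results relate to earlier work.

For $N=n$, $k=1$ and $R=0$, Theorem 1 applied to half-lines is the theorem of Bolthausen (1984). Fang and Röllin (2015) treat certain doubly indexed permutation statistics over convex sets. We know of no earlier Prokhorov bound of order $\beta$ for general permutation statistics, even linear ones.

Letting $N\to\infty$ leads to independent observations. Let $X_1,\dots,X_n$ be independent elements of a Polish space, and let $T$ and $\Delta$ be measurable functions of them. Let $T^0=\sum_jf_j(X_j)$ have centered summands and covariance $\mathrm{Id}$. Now put $\beta=\sum_jE|f_j(X_j)|^3$, and let $D_jY$ be the change in $Y$ when $X_j$ is replaced by an independent copy.

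**THEOREM 3.** *With these definitions, Theorems 1 and 2 hold for independent observations.*

For i.i.d. sums with no remainder, the Prokhorov rate goes back to Yurinskii (1975), and bounds of the form (1.3) to Sweeting (1977). Distribution functions of real nonlinear statistics were treated by van Zwet (1984), Friedrich (1989) and Chen and Shao (2007). The sum in $\Lambda$ is a truncated form of the term used in the last of these papers.

The closest multivariate results concern convex sets and independent observations. Shao and Zhang (2022) have a bound like Theorem 2 with $E|T^0|\Delta$ in place of $E\Delta$. Their Remark 4.2 leaves open the removal of the factor $|T^0|$, which Shao and Zhou (2016) had achieved for $k=1$. Cai, Yang and Zhang (2026) avoid this factor, but use $L^r$ norms of $D_jR$ with $r\ge3/2$. Theorem 1 needs only first moments, covers all Borel functions, and allows the dependence of a permutation.

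We do not track the dependence of $c_k$ on $k$. For convex sets and independent observations, the two multivariate papers just cited are more precise in that respect, as are the dimension-free bounds for sums of Ling (2026) and Zhilova (2026).

Section 2 collects the analytic and combinatorial tools. Section 3 explains the plan of the proof of Theorem 1 and carries it out. Theorems 2 and 3 are derived in Section 4, and Section 5 establishes optimality.

## 2. Preliminary lemmas

The letter $c$ stands for positive constants depending only on $k$. We write $\hat g(\xi)=\int e^{i\xi\cdot x}g(x)\,dx$, and $L_\varepsilon(x)=\varepsilon^{-k}L(x/\varepsilon)$ for a kernel $L$. Let $\mathscr B_\varepsilon$ be the space of bounded continuous real functions whose distributional Fourier transform is supported in $\{|\xi|\le1/\varepsilon\}$. Fix an even Schwartz probability density $K$ with $\hat K$ supported in the unit ball.

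The first lemma is a smoothing inequality in the spirit of Yurinskii (1975). Its proof uses a device familiar from packing and covering bounds: a kernel with bounded spectrum is multiplied by a quadratic, so that it is positive only on a ball. For the passage from gradient estimates to bounded displacement, compare Sodin and Tsirelson (2010).

**LEMMA 1.** *Suppose that $|Ef(X)-\Phi(f)|\le\alpha\|f\|$ for all $f\in\mathscr B_\varepsilon$. Then $X$ can be coupled with $Z\sim\Phi$ so that $P(|X-Z|>c\varepsilon)\le c(\alpha+\varepsilon)$.*

**PROOF.** Put $\alpha'=\alpha+\varepsilon$. Let $V$ have density $K_\varepsilon$, and put $s^2=E|V|^2=c\varepsilon^2$. Let $V'$ have the law of $V$ given $|V|\le2s$, an event of probability at least $3/4$. Take $X,V,V'$ independent and set $X'=X+V'$.

Let $g$ be Borel with $0\le g\le1$. Then $|Eg(Z+u)-\Phi(g)|\le|u|$ for all $u$. The convolutions of $g$ with $K_\varepsilon$ and with $(1-|x|^2/4s^2)K_\varepsilon$ lie in $\mathscr B_\varepsilon$ and have norm at most 2. Therefore

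$$|Eg(X+V)-\Phi(g)|\le c\alpha',\qquad \Big|E\Big[\Big(1-\frac{|V|^2}{4s^2}\Big)g(X+V)\Big]-\frac34\Phi(g)\Big|\le c\alpha'.$$

Since $1-|V|^2/4s^2\le1_{\{|V|\le2s\}}$, these inequalities give

$$\tfrac34\Phi(g)-c\alpha'\le Eg(X')\le\tfrac43\Phi(g)+c\alpha',\qquad Eg(X'+V)\le\Phi(g)+c\alpha'.\tag{2.1}$$

For a nonempty closed set $F$, take $g(x)=(1-\operatorname{dist}(x,F)/2s)_+$ and $O=\{0<\operatorname{dist}(\cdot,F)<2s\}$. As $|\nabla g|\le1_O/2s$ almost everywhere,

$$E|g(Z+u)-g(Z)|\le\frac{|u|}{2s}\big(\Phi(O)+|u|\big).$$

Apply the upper bound for $X'$ in (2.1) to $|g(\cdot+u)-g|$, and average over $u=V$. This gives $E|g(X'+V)-g(X')|\le\frac23\Phi(O)+c\alpha'$. The other two bounds in (2.1) now yield

$$\begin{aligned}P(X'\in F)&=Eg(X')-E(g1_O)(X')\\&\le\Phi(F)+\tfrac14\Phi(g1_O)+\tfrac23\Phi(O)+c\alpha'\le\Phi(F^{2s})+c\alpha',\end{aligned}$$

where $F^t$ is the closed $t$-neighborhood of $F$. Since $|X-X'|\le2s$, we get $P(X\in F)\le\Phi(F^{4s})+c\alpha'$ for all closed $F$. By Strassen's theorem [Dudley (2002), Section 11.6], there is then a coupling with $P(|X-Z|>4s)\le c\alpha'$. □

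Let $e_1,\dots,e_k$ be the standard basis. By a *step function* we mean a function $r$ with a constant value $r_l$ on each cell $x_0+\varepsilon l+[0,\varepsilon)^k$, $l\in\mathbb Z^k$, where $x_0$ is arbitrary and only finitely many $r_l$ are nonzero. Its total variation is

$$\mathrm{TV}(r)=\varepsilon^{k-1}\sum_l\sum_{a=1}^k|r_{l+e_a}-r_l|.$$

Part (i) below rests on Lipschitz truncation, as in Acerbi and Fusco (1984). Part (ii) follows the proof of the trace inequality of Meyers and Ziemer (1977).

**LEMMA 2.**

(i) *If $g$ is bounded and continuous and $r$ is a step function with values in $\mathbb R^k$, then*

$$\Big|\int\big(g(x+r(x))-g(x)\big)\,dx\Big|\le c\|g\|\,\mathrm{TV}(r).$$

(ii) *Assume* (a), *let $f\in\mathscr A$, and put $o_t=f_t^+-f_t^-$, so that $o_0=0$. Every real step function $r$ satisfies*

$$\int o_{|r(x)|}(x)\,dx\le c\gamma\,\mathrm{TV}(r).$$

**PROOF.** (i) By mollification and dominated convergence, it suffices to treat smooth $r$ of compact support, with $\int|\nabla r|$ in place of $\mathrm{TV}(r)$. Let $r^*$ be the Hardy–Littlewood maximal function of $|\nabla r|$. We use the standard inequalities

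$$|r(x)-r(y)|\le c_1|x-y|\big(r^*(x)+r^*(y)\big),\qquad \operatorname{vol}\{r^*>t\}\le\frac ct\int|\nabla r|;$$

for the first, see Bojarski and Hajłasz (1993).

The set $O=\{r^*>1/4c_1\}$ is bounded and has volume at most $c\int|\nabla r|$. By Kirszbraun's theorem there is a $\frac12$-Lipschitz map $\tilde r$ equal to $r$ outside $O$. It satisfies $\int|\nabla\tilde r|\le c\int|\nabla r|$. Replacing $r$ by $\tilde r$ changes the integral in (i) by at most $2\|g\|\operatorname{vol}(O)$.

The map $x\mapsto x+\tilde r(x)$ is a bi-Lipschitz bijection that equals the identity outside a ball. Its Jacobian $J$ satisfies $|J-1|\le c|\nabla\tilde r|$. A change of variables in that ball gives

$$\int\big(g(x+\tilde r(x))-g(x)\big)\,dx=\int g(x+\tilde r(x))(1-J(x))\,dx,$$

and (i) follows.

(ii) Apply (a) to $f(x_1+s\,\cdot)$ at radius $t/s$. The normal density is bounded below on the unit ball, so

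$$\int_{|x-x_1|\le s}o_t(x)\,dx\le c\gamma ts^{k-1}\qquad(s,t>0).$$

The boxing inequality says that a bounded set $F$ of finite perimeter is covered, up to a null set, by balls whose radii satisfy $\sum s_i^{k-1}\le c\operatorname{Per}(F)$ [Gustin (1960); Federer (1969), 4.5.4]. For $k=1$ this is trivial. Thus $\int_Fo_t\le c\gamma t\operatorname{Per}(F)$.

Put $F_t=\{|r|>t\}$, so that $\int_0^\infty\operatorname{Per}(F_t)\,dt=\mathrm{TV}(|r|)\le\mathrm{TV}(r)$. For $j\in\mathbb Z$, choose $t_j\in(2^{j-1},2^j)$ at which $\operatorname{Per}(F_t)$ does not exceed its mean over this interval. If $2^j\le|r(x)|<2^{j+1}$, then $x\in F_{t_j}$. Hence

$$\int o_{|r(x)|}(x)\,dx\le\sum_j\int_{F_{t_j}}o_{2^{j+1}}\le c\gamma\sum_j2^j\operatorname{Per}(F_{t_j})\le c\gamma\,\mathrm{TV}(r).\qquad\square$$

We next consider sums with random signs. Put $\kappa=1/(16k+16)$. A finite family $(v_s)$ in $\mathbb R^k$ is *regular* if

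$$|v_s|\le\varepsilon\ \text{ for all }s,\qquad \kappa\,\mathrm{Id}\le\sum_sv_sv_s^T\le\mathrm{Id}.$$

Let $\eta=(\eta_s)$ be independent symmetric signs. For a function $\chi$ of $\eta$, let $\nabla_s\chi$ be its change when $\eta_s$ is reversed.

**LEMMA 3.** *Fix a real Schwartz function $L$ with $\hat L$ supported in the unit ball. Let $(v_s)$ be regular, let $S=\sum\eta_sv_s$, and let $|e|=1$. There are nonrandom functions $\varphi_s$ with $\int|\varphi_s|\le c|v_s|$, and a function $H$, such that*

$$\partial_eL_\varepsilon(y-S)=\sum_s\eta_s\varphi_s(y-S+\eta_sv_s)-H(\eta,y-S),\tag{2.2}$$

*and such that for every $\chi\ge0$,*

$$E\Big[\chi(\eta)\int|H(\eta,z)|\,dz\Big]\le c\Big(E\chi+\sum_s|v_s|\,E|\nabla_s\chi|\Big).\tag{2.3}$$

Here $c$ also depends on $L$. The lemma will be used for two kernels, both determined by $k$.

**PROOF.** Put $u_s=v_s\cdot(\sum_tv_tv_t^T)^{-1}e$. Then $e=\sum u_sv_s$ and $|u_s|\le|v_s|/\kappa$. With $\theta_s=\xi\cdot v_s$, define

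$$\hat\varphi_s(\xi)=u_s\hat L(\varepsilon\xi)\frac{\theta_s}{\sin\theta_s},\qquad\hat\psi_s(\xi)=u_s\hat L(\varepsilon\xi)\,\theta_s\cot\theta_s,\qquad H(\eta,z)=\sum_s\eta_s\psi_s(z).$$

On the support of $\hat L(\varepsilon\,\cdot)$ we have $|\theta_s|\le1$. After Fourier transformation in $y$, (2.2) reduces to the identities

$$-i\theta_s=\eta_s\frac{\theta_s}{\sin\theta_s}e^{-i\eta_s\theta_s}-\eta_s\theta_s\cot\theta_s.$$

As functions of $\varepsilon\xi$, both $\hat\varphi_s$ and $\hat\psi_s$ are supported in the unit ball, and their derivatives up to order $k+1$ are bounded by $c|v_s|$. Therefore $|\varphi_s|+|\psi_s|\le c|v_s|p_\varepsilon$, where $p(z)=(1+|z|)^{-k-1}$. This bounds $\int|\varphi_s|$. To obtain (2.3), apply Lemma A1 of the Appendix to $H(\cdot,z)$, use $\sum|v_s|^2\le k$, and integrate in $z$. □

Independent signs can be found inside $\pi$ by the usual symmetrization over random pairs. Put $a(i,j)=0$ for $i>n$, and let $b(i,j)=a(i,j)-N^{-1}\sum_la(l,j)$. All row and column sums of $b$ vanish, and

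$$T^0=\sum_{i=1}^Nb(i,\pi(i)),\qquad\sum_{i,j}b(i,j)b(i,j)^T=(N-1)\mathrm{Id},\qquad\frac1N\sum_{i,j}|b(i,j)|^3\le8\beta.$$

Hölder's inequality gives $1/N\le c\beta^2$. Theorems 1 and 2 are trivial when $\beta$ exceeds a constant $\beta_0(k)$. From now on we assume that $\beta$ is sufficiently small, so that $N$ is large, and we set

$$\varepsilon\triangleq256\beta.$$

Let $(I,I')$ and $(J,J')$ be independent uniform pairs of distinct elements of $A_N$, and define

$$v=v(I,I',J,J')\triangleq\tfrac12\big[b(I,J)+b(I',J')-b(I,J')-b(I',J)\big].$$

This expression vanishes if the two rows or the two columns coincide. Summing $vv^T$ over all quadruples, where the mixed terms cancel, gives the first relation below. Minkowski's inequality gives the second:

$$Evv^T=\frac{\mathrm{Id}}{N-1},\qquad E|v|^3\le\frac{64\beta}N.\tag{2.4}$$

**LEMMA 4.** *Let $\pi$ be uniform, possibly conditioned on its values at four or fewer given positions. It can be realized together with a $\sigma$-field $\mathscr G$ and disjoint $\mathscr G$-measurable index sets $G_1,\dots,G_{k+1}$, with union $G$, so that the following hold.*

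(i) *Given $\mathscr G$, the permutation is a function of independent symmetric signs $(\eta_s)_{s\in G}$, and $T^0=w+\sum_{s\in G}\eta_sv_s$ with $\mathscr G$-measurable $w$ and $v_s$.*

(ii) *With probability at least $1-c\varepsilon^2$, all the families $(v_s)_{s\in G_a}$ are regular.*

(iii) *In the unconditioned case, every sampling statistic $Y$ satisfies $E\sum_{s\in G}|v_s||\nabla_sY|\le c\Lambda(Y)$.*

**PROOF.** There are $N'\ge N-4$ free positions and as many free values. List them in independent uniform orders $(i_l)$ and $(j_l)$. Let $m=\lfloor N'/(2k+2)\rfloor$. For $s\le(k+1)m$ take an independent sign $\eta_s$, and put $v_s=v(i_{2s-1},i_{2s},j_{2s-1},j_{2s})$.

Let $\pi$ send $i_l$ to $j_l$, except that the two values of the $s$th pair are exchanged when $\eta_s=-1$. Then $\pi$ has the required law and is independent of $(i_l)$. Let $\mathscr G$ be generated by the two lists and by the signs with $|v_s|>\varepsilon$. With

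$$G_a=\{s:(a-1)m<s\le am,\ |v_s|\le\varepsilon\},$$

statement (i) holds.

For (ii), fix a unit vector $u$ and put $y_s=(u\cdot v_s)^21_{\{|v_s|\le\varepsilon\}}$. The law of $v_s$ is that of $v$ given that its four indices are free. This event has probability at least $1-16/N$. By (2.4) and Hölder's inequality,

$$2\ge NEy_s\ge1-\frac{64\beta}\varepsilon-N\Big(\frac{64\beta}N\Big)^{2/3}\Big(\frac{16}N\Big)^{1/3}\ge\frac12.$$

Thus $V_a=\sum_{s\in G_a}v_sv_s^T$ satisfies $2\kappa\,\mathrm{Id}\le EV_a\le\frac12\mathrm{Id}$.

For $s\ne t$, the two quadruples of indices are distributed as independent copies conditioned to share no position and no value. That condition has probability at least $1-c/N$, so $Ey_sy_t\le(1+c/N)(Ey_1)^2$. It follows that

$$\operatorname{var}(u\cdot V_au)\le m\varepsilon^2Ey_1+\frac cN(mEy_1)^2\le c\varepsilon^2.$$

Polarization and Chebyshev's inequality prove (ii).

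Reversing $\eta_s$ composes $\pi$ with the transposition of $i_{2s-1}$ and $i_{2s}$, which is uniform and independent of $\pi$. This changes $T^0$ by $\pm2v_s$, and $|v_s|\le256(|2v_s|\wedge\beta)$ for $s\in G$. There are at most $N/2$ pairs. So the expectation in (iii) is at most

$$\frac cN\sum_{i\ne l}E\Big[\big(|T^0(\pi\circ\tau_{il})-T^0(\pi)|\wedge\beta\big)\,|Y(\pi\circ\tau_{il})-Y(\pi)|\Big],$$

where $\tau_{il}$ transposes $i$ and $l$. The terms with $i,l>n$ vanish, which proves (iii). □

## 3. Proof of Theorem 1

By Lemma 1, it is enough to consider test functions with spectrum in a ball of radius of order $1/\varepsilon$. For these we compare $T^0$ with $Z$ by Stein's method. We then compare $T$ with $T^0$ by a separate argument, which transfers Lemma 2 from $\mathbb R^k$ to the permutation. The remainder never enters the Stein equation, and this is why no logarithm appears.

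Let $U=U_0+U_1+\dots+U_k$, where $U_0$ is uniform on $[0,\varepsilon)^k$ and $U_1,\dots,U_k$ have density $K_\varepsilon$. These vectors are independent of each other and of everything else. The characteristic function $q$ of $U/\varepsilon$ is smooth and depends only on $k$.

Choose $\rho\in(0,\frac12]$ such that $q$ has no zero in $\{|\xi|\le2\rho\}$. Choose a real even Schwartz function $L$ with $\hat L=1$ near $\{|\xi|\le\rho\}$ and $\hat L$ supported in $\{|\xi|<2\rho\}$. Put $\mathscr B=\mathscr B_{\varepsilon/\rho}$, so that $f=f*L_\varepsilon$ for $f\in\mathscr B$.

Let $\tilde L$ be the Schwartz function with Fourier transform $\hat L/q$. For $f\in\mathscr B$, the continuous function $g(x)=\int f(x+z)\tilde L_\varepsilon(z)\,dz$ satisfies

$$f(x)=Eg(x+U),\qquad\|g\|\le c\|f\|.\tag{3.1}$$

The linear part is covered by the next lemma.

**LEMMA 5.** *For $f\in\mathscr B$, $\ |Ef(T^0)-\Phi(f)|\le c\beta\|f\|$.*

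The main step is the following transference principle.

**LEMMA 6.** *Let $\Psi:\mathbb R^k\times\mathbb R^d\to\mathbb R$ be bounded and measurable in its first argument, with $\Psi(\cdot,0)=0$. Suppose that for some $M\ge0$,*

$$\int\Psi(x,r(x))\,dx\le M\,\mathrm{TV}(r)\tag{3.2}$$

*for all step functions $r$ with values in $\mathbb R^d$. Then every sampling statistic $Y$ in $\mathbb R^d$ satisfies*

$$E\Psi(T^0+U,Y)\le cM\Lambda(Y)+c\varepsilon^2\|\Psi\|.$$

Granting these lemmas, let $f\in\mathscr B$ and take $g$ as in (3.1). By Lemma 2(i), both functions $\Psi(x,r)=\pm(g(x+r)-g(x))$ satisfy (3.2) with $M=c\|f\|$. Lemma 6 with $Y=R$ gives

$$|Ef(T)-Ef(T^0)|\le c\|f\|\big(\Lambda(R)+\varepsilon^2\big).$$

Together with Lemma 5, this is the hypothesis of Lemma 1, with $\varepsilon/\rho$ in place of $\varepsilon$ and $\alpha=c(\beta+\Lambda(R))$. Hence (1.2) holds. In that coupling, with $t=c_k\beta$,

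$$|f(T)-f(Z)|\le(f_t^+-f_t^-)(Z)+2\|f\|1_{\{|T-Z|>t\}}$$

for every bounded Borel $f$. The functions $f_t^\pm$ are Lebesgue measurable, and taking expectations gives (1.3). □

We now supply the two proofs.

**PROOF OF LEMMA 5.** We first show that for $h\in\mathscr B$, $x\in\mathbb R^k$ and unit vectors $e,e'$,

$$|E\,\partial_e\partial_{e'}h(T^0+x)|\le c\|h\|,\tag{3.3}$$

even when $\pi$ is conditioned on its values at four or fewer positions. Each derivative is absorbed by one block of small increments. Ling (2026) uses blocks in a similar way for independent sums.

Let $S$ be the sum with random signs of a regular family. Since $S-\eta_sv_s$ is independent of $\eta_s$, the first sum in (2.2) has mean zero. Thus $h=h*L_\varepsilon$ gives

$$E\,\partial_eh(x+S)=-\int h(x+y)\,E\,\partial_eL_\varepsilon(y-S)\,dy=\int h(x+y)\,EH(\eta,y-S)\,dy.$$

By (2.3) with $\chi=1$, this function of $x$ is bounded by $c\|h\|$. It again belongs to $\mathscr B$.

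On the event of Lemma 4(ii), apply this estimate first to $G_1$ and then to $G_2$, given $\mathscr G$ and the remaining signs. On the complement, which has probability at most $c\varepsilon^2$, use $\|\partial_e\partial_{e'}h\|\le c\varepsilon^{-2}\|h\|$. This proves (3.3).

Let $f\in\mathscr B$ with $\|f\|\le1$. Following Barbour (1990) and Götze (1991), put

$$F(x)=-\int_0^\infty e^{-t}E\,\nabla f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big)\,dt,$$

so that $\operatorname{div}F(x)-x\cdot F(x)=f(x)-\Phi(f)$. Gaussian integration by parts gives $|F|\le c\int_0^\infty e^{-t}(1-e^{-2t})^{-1/2}dt\le c$. The components of $F$ lie in $\mathscr B$.

We use an exchangeable pair, as in Stein (1986). Take $(I,I')$ independent of $\pi$, and put $J=\pi(I)$, $J'=\pi(I')$. Exchanging the values at $I$ and $I'$ preserves the joint law and sends $(T^0,v)$ to $(T^0-2v,-v)$. Also $E(v\mid\pi)=T^0/(N-1)$. Writing $F'$ for the Jacobian matrix, we obtain

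$$E\,T^0\cdot F(T^0)=\frac{N-1}2E\,v\cdot\big(F(T^0)-F(T^0-2v)\big)=(N-1)\int_0^1E\,v\cdot F'(T^0-2tv)v\,dt.$$

By (2.4), therefore,

$$\Phi(f)-Ef(T^0)=(N-1)\int_0^1E\,v\cdot\Big(E\big[F'(T^0-2tv)\mid I,I',J,J'\big]-EF'(T^0)\Big)v\,dt.\tag{3.4}$$

The two expectations are compared by a coupling of the type in Bolthausen (1984). Let $\sigma$ be a uniform permutation independent of $(I,I',J,J')$. Bring the value $J$ to position $I$ by one exchange, and then bring $J'$ to position $I'$ by another. The result $\tilde\sigma$ has the conditional law of $\pi$ given $(I,I',J,J')$. It agrees with $\sigma$ outside

$$\Pi=\{I,I',\sigma^{-1}(J),\sigma^{-1}(J')\}.$$

Condition on $(I,I',J,J')$, on $\Pi$ and on $\sigma|_\Pi$. Then $v$ and $\zeta=T^0(\tilde\sigma)-T^0(\sigma)$ are fixed, and $\sigma$ is uniform subject to its values on $\Pi$. Integrating (3.3) along a segment shows that the matrix in parentheses in (3.4) has norm at most $cE(|v|+|\zeta|\mid I,I',J,J')$.

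Finally, $|\zeta|\le2\sum|b(i,j)|$, where $i$ runs through $I,I',\sigma^{-1}(J),\sigma^{-1}(J')$ and $j$ through $J,J',\sigma(I),\sigma(I')$. Each of these sixteen pairs is uniform on $A_N^2$, so $E|\zeta|^3\le c\beta/N$. By Hölder's inequality, the absolute value of (3.4) is at most $cNE|v|^2(|v|+|\zeta|)\le c\beta$. □

**PROOF OF LEMMA 6.** Use Lemma 4, and condition on $\mathscr G$ and on the signs in $G_{k+1}$. The irregular case contributes at most $c\varepsilon^2\|\Psi\|$. Condition (3.2) is invariant under translations in $x$. By Lemma 4(iii), it therefore suffices to prove

$$E\Psi(S_1+\dots+S_k+U,Y)\le cM\Big(E|Y|+\sum_{a=1}^k\sum_{s\in G_a}|v_s|\,E|\nabla_sY|\Big).\tag{3.5}$$

Here the $k$ families are fixed and regular, $S_a=\sum_{s\in G_a}\eta_sv_s$, and $Y$ is any function of the independent blocks $\eta^a\in\Omega_a=\{-1,1\}^{G_a}$, $a\le k$.

We shall build a random step function in which block $a$ changes only along the $a$th coordinate axis. For $y=(y_1,\dots,y_k)\in(\mathbb R^k)^k$ and $l\in\mathbb R^k$, write $y\oplus l=(y_a+\varepsilon l_ae_a)_{a\le k}$. Put $\bar\Psi(x,r)=E\Psi(x+U_0,r)$ and

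$$\Theta(y)=E\Big[\bar\Psi(y_1+\dots+y_k,Y)\prod_{a=1}^kK_\varepsilon(y_a-S_a)\Big].$$

The left side of (3.5) equals $\int\Theta(y)\,dy$.

Apply Lemma 3 to block $a$, with kernel $K$ and direction $e_a$, and call the resulting functions $\varphi_s$ and $H_a$. Define

$$Q_a(y)=E\Big[\Big\{\sum_{s\in G_a}|\nabla_sY|\,|\varphi_s(y_a-S_a+\eta_sv_s)|+|Y|\,|H_a(\eta^a,y_a-S_a)|\Big\}\prod_{a'\ne a}K_\varepsilon(y_{a'}-S_{a'})\Big].$$

Lemma 3, with $\chi=|Y|$ and the other blocks held fixed, gives

$$\int Q_a(y)\,dy\le c\Big(E|Y|+\sum_{s\in G_a}|v_s|\,E|\nabla_sY|\Big).\tag{3.6}$$

We claim that for every $y$,

$$\sum_{l\in\mathbb Z^k}\Theta(y\oplus l)\le M\sum_{a=1}^k\sum_{l\in\mathbb Z^k}\int_0^1Q_a\big(y\oplus(l+te_a)\big)\,dt.\tag{3.7}$$

Integrating (3.7) over $\{y:0\le y_a\cdot e_a<\varepsilon\text{ for all }a\}$ gives $\int\Theta\le M\sum_a\int Q_a$. With (3.6), this proves (3.5).

To prove the claim, fix $y$. Define measures on $\Omega_a$ by

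$$\mu_{a,j}(\{z\})=P(\eta^a=z)\,K_\varepsilon\big(y_a+\varepsilon je_a-S_a(z)\big)\quad(j\in\mathbb Z),\qquad\mu_a=\sum_j\mu_{a,j}.$$

The measure $\mu_a$ is finite. Let $\lambda=\|K_\varepsilon\|$. Adjoin a point $\dagger$ to $\Omega_a$, and complete $\mu_{a,j}/\lambda$ to a probability $\nu_{a,j}$ by placing the missing mass at $\dagger$. Set $Y=0$ whenever one of its $k$ arguments is $\dagger$. On $\Omega_a\cup\{\dagger\}$ consider the pseudometric

$$d_a(z,z')=\int\big|Y(\dots,z,\dots)-Y(\dots,z',\dots)\big|\prod_{a'\ne a}d\mu_{a'},$$

where $z$ and $z'$ occupy the $a$th place.

Let $h$ be 1-Lipschitz for $d_a$, with $h(\dagger)=0$. Then

$$\int h\,d(\mu_{a,j+1}-\mu_{a,j})=\varepsilon\int_0^1E\big[h(\eta^a)\,\partial_{e_a}K_\varepsilon\big(y_a+\varepsilon(j+t)e_a-S_a\big)\big]\,dt.$$

Insert (2.2). The argument of $\varphi_s$ does not depend on $\eta_s$, so $|E\,\eta_sh\varphi_s|\le E|\nabla_sh||\varphi_s|$. Moreover,

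$$|\nabla_sh|\le\int|\nabla_sY|\prod_{a'\ne a}d\mu_{a'},\qquad|h|\le d_a(\cdot,\dagger)=\int|Y|\prod_{a'\ne a}d\mu_{a'}.$$

Expanding each $\mu_{a'}$ as a sum, we find

$$\int h\,d(\nu_{a,j+1}-\nu_{a,j})\le\frac\varepsilon\lambda\sum_{l:\,l_a=j}\int_0^1Q_a\big(y\oplus(l+te_a)\big)\,dt.\tag{3.8}$$

By Kantorovich–Rubinstein duality on a finite space [Dudley (2002), Section 11.8], $\nu_{a,j}$ and $\nu_{a,j+1}$ have a coupling whose mean $d_a$-distance is at most the right side of (3.8).

Join these couplings into a Markov chain $(z_{a,j})_{j\in\mathbb Z}$. This is a discrete form of the superposition principle for flows; compare Ambrosio, Gigli and Savaré (2005), Chapter 8. Take the $k$ chains independent, and set

$$r_l=Y(z_{1,l_1},\dots,z_{k,l_k}),\qquad l\in\mathbb Z^k.$$

Each chain spends a finite expected time away from $\dagger$. Hence the number of nonzero $r_l$ has finite expectation, and the $r_l$ almost surely define a step function with $x_0=y_1+\dots+y_k$. For this function (3.2) reads

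$$\sum_l\bar\Psi(x_0+\varepsilon l,r_l)\le\frac M\varepsilon\sum_a\sum_l|r_{l+e_a}-r_l|.\tag{3.9}$$

Independence of the chains and $\Psi(\cdot,0)=0$ give

$$E\bar\Psi(x_0+\varepsilon l,r_l)=\lambda^{-k}\Theta(y\oplus l),\qquad\sum_{l:\,l_a=j}E|r_{l+e_a}-r_l|=\lambda^{1-k}E\,d_a(z_{a,j},z_{a,j+1}).$$

Take expectations in (3.9), use (3.8), and multiply by $\lambda^k$. The result is (3.7). □

## 4. Proof of Theorems 2 and 3

**PROOF OF THEOREM 2.** Choose $c_2$, depending only on $k$, with $P(|U|\le c_2\varepsilon)\ge\frac12$. On this event, which is independent of $\pi$,

$$|f(T)-f(T^0)|\le o_{\Delta+c_2\varepsilon}(T^0+U).$$

By Lemma 2(ii), Lemma 6 applies to $\Psi(x,r)=o_{|r|}(x)$ with $M=c\gamma$. Taking $Y=\Delta+c_2\varepsilon$, we get

$$E|f(T)-f(T^0)|\le c\gamma\big(\Lambda(\Delta)+\varepsilon\big)+c\varepsilon^2\|f\|.$$

Theorem 1 applied to $T^0$ gives $|Ef(T^0)-\Phi(f)|\le c(\gamma+\|f\|)\beta$. □

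**PROOF OF THEOREM 3.** Every law on a Polish space is an image of the uniform law on $[0,1)$, so we may take the $X_j$ uniform. We may also assume that the asserted bound is finite. Then $R$ is integrable, and so is $\Delta$ in the case of Theorem 2.

For $N$ a power of 2, average $T$, $T^0$ and $\Delta$ over the cubes of side $1/N$ in $[0,1)^n$. The averages converge almost everywhere and in $L^1$, and those of the summands of $T^0$ converge in $L^3$. Viewed as functions on $A_N^n$, they define sampling statistics $T_N$, $T_N^0$ and $\Delta_N$. Here $T_N^0$ is linear and $|T_N-T_N^0|\le\Delta_N$.

Distinct summands of $T_N^0$ have covariance $O(1/N)$, so $\Sigma_N=\operatorname{cov}(T_N^0)\to\mathrm{Id}$. Multiply $T_N$ and $T_N^0$ by $\Sigma_N^{-1/2}$, and $\Delta_N$ by the operator norm of this matrix, keeping the notation.

As $N\to\infty$, the law of $n+1$ draws without replacement has density at most $1+o(1)$ with respect to draws with replacement. Also, $\tau_j$ exchanges $j$ with an index larger than $n$, except on an event of probability $n/N$ that is independent of $\pi$. This event contributes at most $2(n/N)E|Y|$ to $E|D_jY|$. It follows that

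$$T_N\to T\text{ in law},\qquad ET_N\to ET,\qquad\beta_N\to\beta.\tag{4.1}$$

Moreover, the upper limits of $E|R_N|$, $\delta_N$, $\Lambda(R_N)$ and $\Lambda(\Delta_N)$ do not exceed their counterparts for the $X_j$.

The couplings provided by Theorem 1 are tight. By the portmanteau theorem, any weak limit point satisfies (1.2), and (1.3) follows as before.

For Theorem 2, realize $T_N\to T$ almost surely. For $t>0$ this gives $Ef(T)\le\liminf Ef_t^+(T_N)$. Apply Theorem 2 to $f_t^+\in\mathscr A$, use $\Phi(f_t^+)\le\Phi(f)+\gamma t$, and let $t\downarrow0$. The lower bound follows in the same way from $f_t^-$. □

## 5. The exact order of the error

Let $\mathscr T_n(A,B,C)$ consist of the sampling statistics $T$, with any $N\ge n$, for which $ET=0$ and some linear $T^0$ of covariance $\mathrm{Id}$ satisfies

$$\beta\le A,\qquad E|R|\le B,\qquad\delta\le C.$$

We may restrict attention to $B\le2nC$. Indeed, a uniform permutation $\sigma$ independent of $\pi$ is a product of at most $N-1$ transpositions. After conjugation by another independent uniform permutation, each factor is a uniform transposition. Hence $ER=0$ implies

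$$E|R|\le E|R(\pi\circ\sigma)-R(\pi)|\le\frac1N\sum_{i\ne l}E|R(\pi\circ\tau_{il})-R(\pi)|\le2n\delta.$$

Let $d(T)$ denote either the Prokhorov distance between the law of $T$ and $\Phi$, or their largest discrepancy over convex Borel sets.

**THEOREM 4.** *Let $2k^{3/2}n^{-1/2}\le A\le1$ and $0\le B\le\min(1,2nC)$. Then, up to factors depending only on $k$,*

$$\sup_{T\in\mathscr T_n(A,B,C)}d(T)\asymp A+\min\{\sqrt B,\ B+nAC\}.$$

*The lower bound is attained on half-spaces.*

**REMARK.** Take $A=2k^{3/2}n^{-1/2}$, $B=n^{-1/2}$ and $C=n^{-3/4}$. The worst error then has order $n^{-1/4}$, whereas (1.1) has order $n^{-3/8}$. So the replacement of $\sqrt\delta$ by $n\beta\delta$ cannot be avoided. As in the example of Chen and Shao (2007), the obstruction is a remainder that distorts the law of $T^0$ near one point.

**PROOF OF THEOREM 4.** Theorem 1 bounds the Prokhorov distance by $c(A+B+nAC)$. Applied to $T^0$ and combined with $P(|R|>\sqrt B)\le\sqrt B$, it also gives the bound $cA+\sqrt B$. The discrepancy over convex sets is at most $c$ times the Prokhorov distance. This proves the upper bound.

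For the lower bound, let $d^*$ be the supremum over the class of the Kolmogorov distance between the first coordinate of $T$ and the standard normal law. For either choice of $d$, we have $\sup d(T)\ge d^*/2$.

It suffices to give centered examples with independent observations whose parameters are at most $A/2$, $B/2$ and $C/2$. Their approximants from Section 4, once centered, belong to $\mathscr T_n(A,B,C)$ for large $N$. Kolmogorov distance is lower semicontinuous under weak convergence, so $d^*$ is at least its value for each example. If $B=0$, only the first example below is needed, and its approximants have no remainder.

Put $m=\lceil4k^3/A^2\rceil\le n$. Let the $X_j$ be uniform on $\{-1,1\}^k$, and let $T^0=m^{-1/2}\sum_{j\le m}X_j$. Then $\beta=k^{3/2}m^{-1/2}\le A/2$, and $m^{-1/2}\asymp A$. Let $W$ be the first coordinate of $T^0$. Its atoms are spaced $2m^{-1/2}$ apart and have mass at most $cm^{-1/2}$. Those in $[-1,1]$ have mass at least $m^{-1/2}/c$.

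*First example.* Take $R=0$. A central atom of $W$ gives $d^*\ge A/c$.

*Second example.* Adjoin to $X_1$ an independent variable $\zeta$ equal to $1$ or $-1$ with probability $B/16$ each, and to $0$ otherwise. Take $R=\zeta e_1$. Then $E|R|=B/8$ and $\delta\le B/4n\le C/2$. For an independent standard normal $Z_1$,

$$P(Z_1+\zeta>1)-P(Z_1>1)=\frac B8\Big(\frac{P(Z_1>0)+P(Z_1>2)}2-P(Z_1>1)\Big)\ge\frac B{80}.$$

The classical Berry–Esseen theorem gives $d^*\ge B/80-cA$. Combined with the first example, this yields $d^*\ge B/c$.

*Third example.* For $m^{-1/2}\le h\le1$, take

$$R=-W1_{\{|W|\le h\}}e_1.$$

Then $ER=0$ and $E|R|\le ch^2$. Suppose that $X_j$ is replaced, with $j\le m$. If both values of $W$ lie in $[-h,h]$, an event of probability at most $ch$, then $|D_jR|\le2m^{-1/2}$. If exactly one does, an event of probability at most $cm^{-1/2}$, then $|D_jR|\le h$. In all other cases $D_jR=0$. Thus

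$$\delta\le\frac{ch\sqrt m}n\le\frac{ch}{nA}.$$

The first coordinate of $T$ has an atom of mass at least $h/c$ at zero.

Choose $h=c_3\min(\sqrt B,nAC)$, with $c_3>0$ small enough that the constraints hold. If $h\ge m^{-1/2}$, the example gives $d^*\ge h/c$. Otherwise the same inequality follows from the first example.

Altogether,

$$c\,d^*\ge A+B+\min(\sqrt B,nAC)\ge A+\min(\sqrt B,B+nAC).\qquad\square$$

## APPENDIX

The proof of Lemma 3 used the following weighted first moment inequality, a discrete form of the Gaussian Hardy inequality.

**LEMMA A1.** *Let $X=\sum_sx_s\eta_s$ with real $x_s$ and independent symmetric signs, and let $\sigma^2=\sum_sx_s^2$. Every nonnegative function $\chi$ of the signs satisfies*

$$E\chi|X|\le2\sigma E\chi+\frac12\sum_s|x_s|\,E|\nabla_s\chi|.$$

**PROOF.** Assume $\sigma>0$, and put $h(x)=\max(-1,\min(x/\sigma,1))$. Then $|X|\le\sigma+Xh(X)$. By symmetry of $\eta_s$,

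$$|E\,\eta_s\chi h(X)|\le\tfrac12E|\nabla_s(\chi h(X))|\le\frac{|x_s|}\sigma E\chi+\tfrac12E|\nabla_s\chi|.$$

Multiplying by $|x_s|$ and summing gives $E\chi Xh(X)\le\sigma E\chi+\frac12\sum_s|x_s|E|\nabla_s\chi|$. □

## REFERENCES

ACERBI, E. and FUSCO, N. (1984). Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.* **86** 125–145.

AMBROSIO, L., GIGLI, N. and SAVARÉ, G. (2005). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, Basel.

BARBOUR, A. D. (1990). Stein's method for diffusion approximations. *Probab. Theory Related Fields* **84** 297–322.

BOJARSKI, B. and HAJŁASZ, P. (1993). Pointwise inequalities for Sobolev functions and some applications. *Studia Math.* **106** 77–92.

BOLTHAUSEN, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* **66** 379–386.

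BOLTHAUSEN, E. and GÖTZE, F. (1993). The rate of convergence for multivariate sampling statistics. *Ann. Statist.* **21** 1692–1710.

CAI, Z.-J., YANG, J.-C. and ZHANG, Z.-S. (2026). Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.

CHEN, L. H. Y. and SHAO, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* **13** 581–599.

DUDLEY, R. M. (2002). *Real Analysis and Probability*. Cambridge Univ. Press.

FANG, X. and RÖLLIN, A. (2015). Rates of convergence for multivariate normal approximation with applications to dense graphs and doubly indexed permutation statistics. *Bernoulli* **21** 2157–2189.

FEDERER, H. (1969). *Geometric Measure Theory*. Springer, New York.

FRIEDRICH, K. O. (1989). A Berry–Esseen bound for functions of independent random variables. *Ann. Statist.* **17** 170–183.

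GÖTZE, F. (1991). On the rate of convergence in the multivariate CLT. *Ann. Probab.* **19** 724–739.

GUSTIN, W. (1960). Boxing inequalities. *J. Math. Mech.* **9** 229–239.

LING, Z. (2026). The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.

MEYERS, N. G. and ZIEMER, W. P. (1977). Integral inequalities of Poincaré and Wirtinger type for BV functions. *Amer. J. Math.* **99** 1345–1360.

SHAO, Q.-M. and ZHANG, Z.-S. (2022). Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. *Bernoulli* **28** 1548–1576.

SHAO, Q.-M. and ZHOU, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli* **22** 2029–2079.

SODIN, M. and TSIRELSON, B. (2010). Uniformly spread measures and vector fields. *J. Math. Sci.* **165** 491–497.

STEIN, C. (1986). *Approximate Computation of Expectations*. IMS, Hayward, CA.

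SWEETING, T. J. (1977). Speeds of convergence for the multidimensional central limit theorem. *Ann. Probab.* **5** 28–41.

VAN ZWET, W. R. (1984). A Berry–Esseen bound for symmetric statistics. *Z. Wahrsch. Verw. Gebiete* **66** 425–440.

YURINSKII, V. V. (1975). A smoothing inequality for estimates of the Lévy–Prokhorov distance. *Theory Probab. Appl.* **20** 1–10.

ZHILOVA, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.
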